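\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\scrH}{\mathcal H}
\newcommand{\scrS}{\mathcal S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\opA}{\mathsf A}
\newcommand{\opB}{\mathsf B}
\newcommand{\opF}{\mathsf F}
\newcommand{\opG}{\mathsf G}
\newcommand{\opJ}{\mathsf J}
\newcommand{\opM}{\mathsf M}
\newcommand{\opQ}{\mathsf Q}
\newcommand{\opT}{\mathsf T}
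\newcommand{\opZ}{\mathsf Z}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\GapOpt}{\operatorname{Gap}_{\rm opt}}
\newcommand{\GapFeas}{\operatorname{Gap}_{\rm feas}}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{The complexity of solving hierarchical variational inequalities through black-box fixed-point encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities over the zeros of a maximally monotone operator with bounded domain in an infinite-dimensional Hilbert space. As in the double-loop scheme of Cortild, Marschner and Staudigl, the lower level is accessible only through a black-box fixed-point encoding of a regularized auxiliary problem. The fixed points are bounded, and the task is to come within $\eps$ of a point whose optimality and feasibility gaps are at most $\eps$. Let $N=1/(\eps(\eps+\mu))$, where $\mu\in[0,1]$ is the strong monotonicity modulus of the upper level. For contractive encodings we prove that the complexity is $\Theta(N\log(1/\eps))$, so the logarithm caused by the inner loop cannot be removed. For nonexpansive encodings with an error bound of order $s\ge1$, the randomized complexity is $\Theta(\eps^{-s}N^{\max\{1,s/2\}})$, up to a factor $\log^2(1/\eps)$ when $s=2$. The class $s=2$ contains three-operator splitting with bounded fixed points, and for $\mu=0$ its complexity is $\tilde\Theta(\eps^{-4})$. The lower bounds hold for all deterministic methods and all methods with a discrete random seed.
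\end{abstract}

\section{Introduction}

A hierarchical variational inequality uses one equilibrium problem to select among the solutions of another. Given a maximally monotone operator $\opM$ and a monotone Lipschitz operator $\opG$ on a real Hilbert space $\scrH$, the problem is to
\begin{equation}\label{eq:P}\tag{P}
\text{find }u\in\scrS_0=\Zer(\opM)\text{ such that }\inner{\opG u,v-u}\ge0\quad\forall v\in\scrS_0 .
\end{equation}
A standard approach \cite{FPSL,LNRSS} solves a sequence of auxiliary problems
\begin{equation}\label{eq:Aux}\tag{Aux}
\bar u_\beta(w)\in\Zer(\opM+\beta\opG+\Id-w),
\end{equation}
with a moving anchor $w$ and a decreasing Tikhonov parameter $\beta$. Cortild, Marschner and Staudigl \cite{CMS} made this approach modular. Their method \texttt{DANTE} accesses $\opM$ only through an \emph{encoding} of \eqref{eq:Aux}. This consists of a map $\opT^{(w,\beta)}$, which an inner loop iterates, and a transportation map $\opZ^{(w,\beta)}$, which sends the fixed point of $\opT^{(w,\beta)}$ to $\bar u_\beta(w)$. Their work raises two questions about the cost of this modularity.

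\begin{example}[Contractive Encodings]
If $\opT^{(w,\beta)}$ is a quasi-contraction, then $n$ restarts of \texttt{DANTE} take $\mathcal O(n\log n)$ evaluations \cite[Theorem 3.13]{CMS}. The authors describe the logarithm as inherent to double-loop schemes, but give no lower bound. Could warm starts, memory, or a method without an inner loop avoid it?
\end{example}

\begin{example}[Nonexpansive Encodings]
If $\opM$ has two set-valued summands, the three-operator encoding is in general only nonexpansive. This case is tested on image inpainting in \cite[Section 5.3]{CMS}, but no rate is obtained for it \cite[Remark 3.2]{CMS}. What is the best possible rate?
\end{example}

\subsection{Contributions}

We answer both questions in an oracle model. The space is infinite-dimensional, the encoding is a black box with bounded fixed points, and the output must lie within $\eps$ of a point at which both gap functions of \cite{CMS} are at most $\eps$. A method may evaluate the encoding anywhere and may use a discrete random seed. Table \ref{tab} summarizes the results.

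\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|}\hline
Class of encodings & $\opG$ monotone & $\opG$ strongly monotone\\\hline
contractive & $\eps^{-2}\log(1/\eps)$ & $\eps^{-1}\log(1/\eps)$\\
nonexpansive of order $1\le s<2$ & $\eps^{-2-s}$ & $\eps^{-1-s}$\\
nonexpansive of order $s=2$ & $\eps^{-4}$ & $\eps^{-3}$\\
nonexpansive of order $s>2$ & $\eps^{-2s}$ & $\eps^{-3s/2}$\\\hline
\end{tabular}
\caption{Order of the optimal number of evaluations (Theorem \ref{thm:main}). In the third row the upper bound has an extra factor $\log^2(1/\eps)$. The upper bounds in the last three rows use randomization.}\label{tab}
\end{table}

\begin{itemize}
\item \textbf{The logarithm is necessary.} No method avoids it on the class of contractive encodings. This remains true if $\opT^{(w,\beta)}$ is an affine contraction that depends on $w$ in a H\"older continuous way, with any prescribed exponent below one, and the transportation map is a fixed linear operator.
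\item \textbf{Without contraction the overhead is polynomial.} We grade nonexpansive encodings by the order $s$ of an error bound and determine the optimal exponent for every $s\ge1$. Three-operator splitting has order $2$. For that order the hard encoding is Lipschitz in $w$ and satisfies the same descent inequality as three-operator splitting.
\item \textbf{One outer loop gives all the upper bounds.} It is \texttt{DANTE} with different parameters and, for nonexpansive encodings, a randomly truncated inner loop.
\end{itemize}

The lower bounds concern each class as a whole. They do not restrict a method that exploits the formula of one particular splitting; see Section \ref{sec:split}. The closest earlier work is the following.
\begin{itemize}
\item The rates stated in \cite[Corollaries 3.11 and 3.12]{CMS} amount to $\mathcal O(\eps^{-2}\log^3(1/\eps))$ and $\mathcal O(\eps^{-1}\log^2(1/\eps))$ evaluations. In our model both exponents are optimal, and exactly one logarithm must remain.
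\item The single-loop methods of \cite{SY,DMSS,BCCH} reach rates $\mathcal O(n^{-b})$ at the lower level and $\mathcal O(n^{-(1-b)})$ at the upper level, under their respective hypotheses. They evaluate the summands of $\opM$ directly, so they do not apply to a general encoding.
\item Lower bounds are known for first-order methods in simple bilevel optimization \cite{ZCXZ} and for fixed-point problems with exact evaluations \cite{PR}. Inexact Halpern schemes pay a logarithm for their inner loops \cite{Dia,AKW}. These works give no lower bound on the overhead of an inner loop.
\end{itemize}

Several ideas in the proofs are borrowed. The resisting oracle is due to Nemirovski and Yudin \cite{NY}. Our lower-level operator is a nonlinear relative of the shift operator in \cite{PR}. Inserting auxiliary chains between the links of an outer chain is a device from min-max lower bounds \cite{LTZJ,ZYGKH}. The inner estimator is a randomized multilevel estimator \cite{Giles,RG}, as used for proximal points in \cite{ACJJS,AKW}. Our main new ingredient is a chain whose resolvent exposes each new direction only through a small signal of adjustable size, whatever the query. An encoding with bounded fixed points can delay such a signal for a long time.

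\paragraph{Organization of the paper.}
Section \ref{sec:model} describes the model. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} analyzes the matching method and states the main theorem. Section \ref{sec:split} discusses splitting methods, and Section \ref{sec:conc} concludes.

\subsection{Notation and Definitions}
Our terminology follows \cite{BC}. Throughout, $\scrH$ is an infinite-dimensional real Hilbert space with closed unit ball $\Ball$. For a closed convex set $X$, we write $\Pi_X$ for the projector and $\NC_X$ for the normal cone operator. The resolvent of $\opA$ is $\opJ_\opA=(\Id+\opA)^{-1}$, and $[t]_+=\max\{t,0\}$. The gap functions of \cite{CMS} are
\[
\GapOpt(u)=\sup_{x\in\scrS_0}\inner{\opG x,u-x},\qquad
\GapFeas(u)=\sup_{(x,v)\in\gr(\opM)}\inner{v,u-x}.
\]

\section{Outline of the Model}\label{sec:model}

We normalize the data as follows. The proximal parameter of \cite{CMS} has been set to one in \eqref{eq:Aux}, which amounts to rescaling $\opM$ and $\beta$.

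\begin{assumption}\label{ass:1}
The operator $\opM$ is maximally monotone, with $\dom(\opM)\subset\Ball$ and $\scrS_0\ne\varnothing$. The operator $\opG\colon\scrH\to\scrH$ is $1$-Lipschitz and $\mu$-strongly monotone, where $\mu\in[0,1]$, and $\norm{\opG(0)}\le1$.
\end{assumption}

Then $\bar u_\beta=\opJ_{\opM+\beta\opG}$ is a nonexpansive map from $\scrH$ into $\Ball$. We always take $0<\eps\le1/256$ and write
\[
N=\frac1{\eps(\eps+\mu)},\qquad\text{so that}\quad 128\le N\le\eps^{-2}.
\]

\begin{definition}
A point $x$ is an \emph{$\eps$-solution} of \eqref{eq:P} if there is a point $u$ with $\norm{x-u}\le\eps$, $\GapOpt(u)\le\eps$ and $\GapFeas(u)\le\eps$.
\end{definition}

\begin{remark}
A maximally monotone operator with bounded domain is surjective \cite[Chapter 21]{BC}. The constant $C_\opM$ of \cite{CMS}, which bounds the values of $\opM$, is therefore infinite, and an arbitrarily small error can make $\GapFeas$ infinite. This is why we allow a distance $\eps$. The allowance only strengthens the lower bounds. If $\opM=\opF+\NC_X$ with $\opF$ bounded on $X$, then both gaps are Lipschitz on $X$, so they are $\mathcal O(\eps)$ at $\Pi_X(x)$.
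\end{remark}

\subsection{Encodings}

An encoding is a family of maps $\opT^{(w,\beta)},\opZ^{(w,\beta)}\colon\scrH\to\scrH$ indexed by $(w,\beta)\in\scrH\times(0,\infty)$. We omit the superscript when it is clear. Fix a constant $\Gamma\ge3$.

\begin{assumption}\label{ass:2}
For all $(w,\beta)\in\Ball\times(0,1]$, the map $\opZ$ is nonexpansive, and $\opT$ has a fixed point $p=p(w,\beta)$ with $\norm p\le\Gamma$ and $\opZ p=\bar u_\beta(w)$.
\end{assumption}

\begin{definition}\label{def:classes}
Let Assumption \ref{ass:2} hold. The encoding is \emph{$q$-contractive}, where $q\in(0,1)$, if $\norm{\opT z-p}\le q\norm{z-p}$. It is \emph{nonexpansive of order $s$}, where $s\ge1$, if $\opT$ is nonexpansive and
\begin{equation}\label{eq:EB}
\norm{\opZ z-\bar u_\beta(w)}\le\Gamma\,\norm{z-\opT z}^{1/s}\,\norm{z-p}^{1-1/s}.
\end{equation}
In each case the requirement is for all $z\in\scrH$ and $(w,\beta)\in\Ball\times(0,1]$.
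\end{definition}

The contractive class corresponds to \cite[Assumption 2]{CMS} with a stationary inner map. The bound $\norm p\le\Gamma$ replaces the domain conditions of \cite{CMS}, which serve there to bound the initial error of each inner loop. Condition \eqref{eq:EB} converts a fixed-point residual into an error bound for \eqref{eq:Aux}. Our hard encodings satisfy these conditions for all $(w,\beta)\in\scrH\times(0,\infty)$.

\subsection{Methods}

An \emph{instance} is a problem satisfying Assumption \ref{ass:1} together with an encoding. A \emph{method} knows $\eps$, $\mu$, $\opG$ and the parameters of the class. It draws a seed from a countable set, which covers any procedure that tosses finitely many coins almost surely. It then evaluates $\opT^{(w,\beta)}z$ or $\opZ^{(w,\beta)}z$ at triples $(w,\beta,z)$ of its choice, and finally returns a point. Each decision may depend in any way on the seed and on the earlier answers. No linear span condition is imposed.

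The \emph{cost} of a run is its number of evaluations. A method \emph{solves} a class if, on every instance of the class, it returns an $\eps$-solution with probability at least $2/3$. The \emph{complexity} of the class is the infimum of the worst-case expected cost over such methods. We denote it by $\mathcal C^{\rm con}_q(\eps,\mu)$ and $\mathcal C^{\rm ne}_s(\eps,\mu)$ for the two classes of Definition \ref{def:classes}.

\section{Lower Bound Analysis}\label{sec:lower}

We first construct a problem in which $n$ hidden directions must be found one after another. We then construct an encoding that spends $k$ evaluations on each of them.

\subsection{A Hard Problem for the Outer Loop}

Fix an integer $1\le n\le N/128$ and set
\begin{equation}\label{eq:par}
a=8\eps,\qquad\sigma=\sqrt{128n/N}\in(0,1],\qquad\delta=2a\sigma\le16\eps .
\end{equation}
Let $e_1,\dots,e_{n+2}$ be orthonormal and write $y_i=\inner{y,e_i}$. Put $\sigma_i=\sigma$ for $i\le n$, and $\sigma_{n+1}=\sigma_{n+2}=1$. Define functions $b_i=b_i(y)$ on $\scrH$ by
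\[
b_0=a,\qquad b_i=[2\sigma y_i-b_{i-1}]_+\quad(1\le i\le n),\qquad b_{n+1}=2y_{n+1}-b_n .
\]
The problem data are
\begin{gather*}
X=\Big\{\sum_{i=1}^{n+2}y_ie_i:\ 0\le y_i\le a/\sigma\text{ for }i\le n,\quad |y_{n+1}|,|y_{n+2}|\le\tfrac12\Big\},\\
\opF(y)=\sum_{i=1}^{n+2}\sigma_i(\sigma_iy_i-b_{i-1})e_i,\qquad
\opM=\opF+\NC_X,\qquad\opG(y)=\mu y-e_{n+2}.
\end{gather*}

\begin{lemma}\label{lem:valid}
These data satisfy Assumption \ref{ass:1}, and $y^*=\sum_{i=1}^{n+2}(a/\sigma_i)e_i$ belongs to $\scrS_0$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference of a quantity between two points, and put $b_{n+2}=0$. For every $i$,
\[
4\,\Delta y_i\,\Delta\opF_i=(2\sigma_i\Delta y_i-\Delta b_{i-1})^2-(\Delta b_{i-1})^2\ge(\Delta b_i)^2-(\Delta b_{i-1})^2 .
\]
The right-hand sides sum to zero, so $\opF$ is monotone. Since $\opF$ is also Lipschitz, $\opM$ is maximally monotone with domain $X$. By \eqref{eq:par},
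\begin{equation}\label{eq:radius}
\frac{na^2}{\sigma^2}=\frac{\eps}{2(\eps+\mu)}\le\frac12,
\end{equation}
so $X\subset\Ball$. At $y^*\in X$ we have $b_0=\dots=b_{n+1}=a$, whence $\opF(y^*)=0$. The conditions on $\opG$ are immediate.
\end{proof}

\begin{lemma}[Gaps]\label{lem:gap}
No point $x$ with $x_{n+1}=0$ is an $\eps$-solution.
\end{lemma}
\begin{proof}
Suppose that $\norm{x-u}\le\eps$ and that both gaps at $u$ are at most $\eps$. Then $|u_{n+1}|\le\eps$. Testing $\GapFeas(u)$ at $y=\Pi_Xu$ with $v=\opF(y)+t(u-y)$, and letting $t\to\infty$, shows that $u\in X$.

Next we test at $y=-\frac12(e_{n+1}+e_{n+2})$. There $b_1=\dots=b_n=0$ and $b_{n+1}=-1$, so that $\opF(y)=-\sigma ae_1-\frac12e_{n+1}+\frac12e_{n+2}$ and $\inner{\opF(y),y}=0$. Hence
\[
\eps\ge\GapFeas(u)\ge\tfrac12(u_{n+2}-u_{n+1})-a^2 .
\]
Since $2a^2\le\eps/2$, this gives $u_{n+2}\le4\eps$. Using $u_1,\dots,u_n\ge0$ and \eqref{eq:radius}, we obtain
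\begin{align*}
\GapOpt(u)\ge\inner{\opG y^*,u-y^*}
&\ge a-(1-\mu a)u_{n+2}+\mu a\,u_{n+1}-\mu\Big(\frac{na^2}{\sigma^2}+2a^2\Big)\\
&\ge8\eps-4\eps-a\eps-\eps>\eps,
\end{align*}
which is a contradiction.
\end{proof}

A method must therefore find $e_{n+1}$. The next lemma shows that an exact solution of \eqref{eq:Aux} exposes at most one new direction, with a coefficient of size at most $\delta$.

\begin{lemma}[Small signals]\label{lem:signal}
Let $\beta>0$ and $1\le i\le n$, and let $w\in\scrH$ satisfy $w_i=\dots=w_{n+1}=0$. Then $y=\bar u_\beta(w)$ satisfies
\[
0\le y_i\le\delta,\qquad y_{i+1}=\dots=y_{n+1}=0,\qquad b_i=\dots=b_{n+1}=0.
\]
\end{lemma}
\begin{proof}
Since $X$ is a box, \eqref{eq:Aux} says that for each $l\le n+1$ the number $y_l$ is the projection of
\[
\frac{w_l+\sigma_lb_{l-1}}{1+\beta\mu+\sigma_l^2}
\]
onto the $l$-th side of the box. On $X$ we have $0\le b_{i-1}\le2a$. Thus $0\le y_i\le\sigma b_{i-1}/(1+\sigma^2)\le\delta$. As $\sigma\le1$, it follows that $2\sigma y_i\le b_{i-1}$, and so $b_i=0$. For $i<l\le n+1$, the equalities $w_l=b_{l-1}=0$ give $y_l=b_l=0$, and we conclude by induction.
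\end{proof}

The case $n=1$ already shows how accurately \eqref{eq:Aux} has to be solved.

\begin{corollary}\label{cor:acc}
Suppose that the encoding is replaced by an oracle that returns an arbitrary point within distance $182\,\eps/\sqrt N$ of $\bar u_\beta(w)$. Then no deterministic method with a fixed finite budget of calls finds an $\eps$-solution of every problem satisfying Assumption \ref{ass:1}.
\end{corollary}
\begin{proof}
Take $n=1$, so that $\delta\le182\,\eps/\sqrt N$, and fix $e_3$. If $w\perp e_1,e_2$, then Lemma \ref{lem:signal} gives $\norm{\bar u_\beta(w)-y_3e_3}\le\delta$ and $b_2=0$. In particular, $y_3$ depends only on $(w_3,\beta)$. Answer every call with $y_3e_3$. Afterwards choose $e_1,e_2$ orthogonal to $e_3$, to all the anchors and to the output, and apply Lemma \ref{lem:gap}.
\end{proof}

\subsection{A Hard Encoding for the Inner Loop}

We first isolate the part of $\bar u_\beta(w)$ that carries new information. For $y\in X$ and $i\le n$, let
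\[
c_i=\min\{y_i,\delta\},\qquad h_i=\Big[c_i-\max_{i<l\le n}c_l\Big]_+,\qquad h(y)=\sum_{i=1}^nh_ie_i,
\]
where an empty maximum is zero.

\begin{lemma}\label{lem:h}
The map $h$ is $2$-Lipschitz on $X$, with $\norm{h(y)}\le\delta$ and $\norm{y-h(y)}\le1$. In the situation of Lemma \ref{lem:signal}, $h_i=y_i$, and $h_l=0$ for $l>i$.
\end{lemma}
\begin{proof}
We have $h_i=\max_{l\ge i}c_l-\max_{l>i}c_l$, so $\sum_ih_i\le\delta$. Together with $0\le h_i\le y_i$, this gives the two norm bounds. The last assertion follows from the definition.

The map $y\mapsto c$ is nonexpansive, and $c\mapsto h$ is continuous and piecewise linear. Consider a region on which the $c_i$ have a fixed strict order. Let $i_1<\dots<i_m=n$ be the indices $i$ for which $c_i$ exceeds all later entries. Then $h_{i_l}=c_{i_l}-c_{i_{l+1}}$ for $l<m$, $h_n=c_n$, and all other entries vanish. This linear map has norm at most $2$.
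\end{proof}

We send each $h_i$ through a delay line of its own. Choose $q\in(0,1]$, integers $1\le k\le L$, an amplitude $\kappa>0$, and $\zeta\in\mathbb R^L$ such that
\begin{equation}\label{eq:zeta}
\zeta_1=\dots=\zeta_{k-1}=0,\qquad\norm\zeta\le\tfrac12,\qquad\kappa\sum_{j=1}^L\zeta_jq^{j-1}=1 .
\end{equation}
Extend $(e_i)$ to a larger orthonormal family, called the \emph{frame}, by vectors $f_{i,j}$ with $1\le i\le n$ and $1\le j\le L$. Define linear operators $\opQ$ and $\opZ$, both vanishing on the orthogonal complement of the frame, by
\[
\opQ e_i=0,\quad\opQ f_{i,j}=qf_{i,j+1}\ \ (j<L),\quad\opQ f_{i,L}=0,\qquad
\opZ e_i=\tfrac12e_i,\quad\opZ f_{i,j}=\zeta_je_i .
\]
Then $\norm\opQ\le q$ and $\norm\opZ\le1$. With $y=\bar u_\beta(w)$ and $h=h(y)$, set
\begin{equation}\label{eq:T}
\opT^{(w,\beta)}z=\opQ z+2(y-h)+\kappa\sum_{i=1}^nh_if_{i,1},\qquad\opZ^{(w,\beta)}=\opZ .
\end{equation}
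The unique fixed point is $p=2(y-h)+\kappa\sum_{i,j}q^{j-1}h_if_{i,j}$, and \eqref{eq:zeta} gives $\opZ p=y$. By Lemma \ref{lem:h}, with $t=\norm{w-w'}$,
\begin{gather}
\norm p^2\le4+\kappa^2\delta^2\sum_{j=0}^{L-1}q^{2j},\label{eq:pnorm}\\
\norm{\opT^{(w,\beta)}z-\opT^{(w',\beta)}z}\le2\min\{t,2\}+2(2+\kappa)\min\{t,\delta\}.\label{eq:modulus}
\end{gather}

\begin{proposition}\label{prop:resist}
Suppose that, for every choice of the frame, a method returns an $\eps$-solution of this instance with probability at least $2/3$. Then its expected cost is at least $nk/2$ for some frame.
\end{proposition}
\begin{proof}
Split the frame into blocks. Let $\mathcal B_0=\{e_{n+2}\}$ and $\mathcal B_{nk+1}=\{e_{n+1}\}$. For $1\le i\le n$, let
\[
\mathcal B_{(i-1)k+j}=\{f_{i,j}\}\quad(1\le j<k),\qquad\mathcal B_{ik}=\{f_{i,k},\dots,f_{i,L},e_i\}.
\]
Let $V_t$ be the span of $\mathcal B_0,\dots,\mathcal B_t$. The outputs of $\opT$ and $\opZ$ lie in the span of the frame. Their coordinates depend only on $\beta$ and on the frame coordinates of $w$ and $z$.

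We claim that if $0\le t<nk$ and $w,z$ are orthogonal to all blocks of index greater than $t$, then $\opT^{(w,\beta)}z$ and $\opZ z$ lie in $V_{t+1}$. Write $t=(i-1)k+j$ with $0\le j<k$. Then $w_i=\dots=w_{n+1}=0$. By Lemmas \ref{lem:signal} and \ref{lem:h}, the vector $y-h$ lies in the span of $e_1,\dots,e_{i-1},e_{n+2}$, and $\sum_lh_lf_{l,1}\in V_{t+1}$. The vector $z$ has no component in the lines $l>i$, and in line $i$ it has components only along $f_{i,1},\dots,f_{i,j}$. Hence $\opQ z\in V_{t+1}$, and $\opZ z\in V_t$ by \eqref{eq:zeta}. This proves the claim.

Fix $e_{n+2}$, and with it $\opG$. Take a finite set $\Omega$ of seeds of probability at least $5/6$, and run the method for all seeds in $\Omega$ in parallel. For $t=0,\dots,nk-1$, collect the $(t+1)$-st query of each run that has not stopped. Choose the vectors of $\mathcal B_{t+1}$ orthogonal to $V_t$ and to all vectors $w,z$ queried so far, including the new ones. This is possible because there are only finitely many such vectors. Answer each new query as if its coordinates in all blocks of index greater than $t$ were zero. By the claim, the answer involves only vectors that have already been chosen.

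Finally, choose $e_{n+1}$ orthogonal to $V_{nk}$, to all these queries, and to the outputs of the runs that stop after at most $nk$ evaluations. All the answers are correct for the resulting frame. By Lemma \ref{lem:gap}, every run with seed in $\Omega$ and cost at most $nk$ fails. The cost therefore exceeds $nk$ with probability at least $2/3-1/6=1/2$.
\end{proof}

\subsection{Combining the Two Constructions}

It remains to make the delay $k$ as long as each class permits.

\begin{theorem}[Contractive encodings]\label{thm:lowcon}
Let $q,\eta\in(0,1)$, and let $\eps\le1/256$ satisfy $\eps^\eta\le1-q^2$. Every method that solves the $q$-contractive class has expected cost at least
\[
\frac{1-\eta}{1024}\cdot\frac{N\log(1/\eps)}{\log(1/q)}
\]
on some instance. In this instance $\opZ$ is a fixed linear map, $\opT^{(w,\beta)}$ is an affine $q$-contraction, and $\norm{\opT^{(w,\beta)}z-\opT^{(w',\beta)}z}\le12\norm{w-w'}^\eta$ for all $w,w',\beta,z$.
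\end{theorem}
\begin{proof}
Take $n=\lfloor N/128\rfloor\ge N/256$ and
\[
L=k=1+\Big\lfloor\frac{(1-\eta)\log(1/\delta)}{\log(1/q)}\Big\rfloor,\qquad\kappa=2q^{1-k},\qquad\zeta_k=\tfrac12 .
\]
Then \eqref{eq:zeta} holds and $\kappa\le2\delta^{\eta-1}$. Since $\delta\le16\eps\le\sqrt\eps$, estimate \eqref{eq:pnorm} gives $\norm p^2\le4+4\eps^\eta/(1-q^2)\le8$. The instance thus belongs to the class. The H\"older bound follows from \eqref{eq:modulus}, because $\min\{t,2\}\le2t^\eta$ and $\min\{t,\delta\}\le\delta^{1-\eta}t^\eta$. Finally, $k\ge(1-\eta)\log(1/\eps)/(2\log(1/q))$, and Proposition \ref{prop:resist} applies.
\end{proof}

\begin{theorem}[Nonexpansive encodings]\label{thm:lowne}
Let $s\ge1$ and $\eps\le1/256$. Every method that solves the nonexpansive class of order $s$ has expected cost at least
\[
c_s\,\eps^{-s}N^{\max\{1,s/2\}}
\]
on some instance, where $c_s>0$ depends only on $s$. In this instance $\opZ$ is a fixed linear map and $\opT^{(w,\beta)}$ is affine. If $s\ge2$, then $\opT^{(w,\beta)}z$ is $10$-Lipschitz in $w$. If $s=2$, we may require in addition that
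\begin{equation}\label{eq:descent}
\norm{\opT z-\opT z'}^2+\norm{\opZ z-\opZ z'}^2\le\norm{z-z'}^2\qquad\forall z,z'\in\scrH .
\end{equation}
\end{theorem}
\begin{proof}
Take $q=1$ and
\[
k=\lfloor\delta^{-s}\rfloor,\qquad L=2k-1,\qquad\kappa=\frac1{\delta\sqrt k},\qquad\zeta_k=\dots=\zeta_L=\frac\delta{\sqrt k}.
\]
Then $\norm\zeta=\delta$, condition \eqref{eq:zeta} holds, and $\norm p^2\le6$. To verify \eqref{eq:EB}, put $d=z-p$ and $r=z-\opT z=d-\opQ d$. Since $\opQ^L=0$, we have $d=\sum_{j<L}\opQ^jr$, so $\norm d\le2k\norm r$. Let $P$ be the projector onto the span of the $e_i$. Then $Pd=Pr$, and therefore
\[
\norm{\opZ d}\le\tfrac12\norm{Pd}+\delta\norm d\le\big(\tfrac12+\delta(2k)^{1/s}\big)\norm r^{1/s}\norm d^{1-1/s}\le3\norm r^{1/s}\norm d^{1-1/s}.
\]
The instance thus belongs to the class. If $s\ge2$, then $\kappa\le\sqrt2$, and \eqref{eq:modulus} gives the Lipschitz bound.

For $s=2$ we may instead take $L=k=\lfloor\delta^{-2}\rfloor$, $\kappa=2$ and $\zeta_k=1/2$. Then $\norm p^2\le8$, and the Lipschitz bound still holds. For every $d\in\scrH$,
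\[
\norm{\opZ d}^2\le\norm{Pd}^2+\sum_{i=1}^n\inner{d,f_{i,k}}^2\le\norm d^2-\norm{\opQ d}^2\le2\norm d\,\norm{d-\opQ d},
\]
which proves both \eqref{eq:descent} and \eqref{eq:EB}.

In all cases Proposition \ref{prop:resist} gives an expected cost of at least
\[
\frac{nk}2\ge\frac n4\,(16\eps)^{-s}\Big(\frac N{128n}\Big)^{s/2}.
\]
Choose $n=\lfloor N/128\rfloor$ if $s\le2$, and $n=1$ if $s>2$.
\end{proof}

The last step explains the change of regime at $s=2$. Below it, the main cost is solving about $N$ auxiliary problems to accuracy $\eps$. Above it, the main cost is solving a single one to the accuracy $\eps/\sqrt N$ of Corollary \ref{cor:acc}.

\section{Convergence Analysis of a Matching Method}\label{sec:upper}

Set
\[
\hat\mu=\mu+\eps,\qquad J=\lceil N\rceil,\qquad j_0=\lceil3/\hat\mu\rceil,\qquad\beta_j=\frac3{\hat\mu j},\qquad S=\sum_{j=j_0}^{J-1}j .
\]
Since $\hat\mu\le2$ and $\eps\le1/256$, we have
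\begin{equation}\label{eq:sizes}
2\le j_0\le5\eps J,\qquad1\le\eps\hat\mu J\le2,\qquad S\ge J^2/4,\qquad\beta_j\le1\ \text{ for }j\ge j_0.
\end{equation}
Algorithm \ref{alg} is the outer loop of \cite{CMS} with a projected anchor and linearly growing averaging weights. As in \cite{LSB}, such weights avoid a logarithm in the outer rate.

\begin{algorithm}[H]
\caption{Restarting procedure}\label{alg}
\begin{algorithmic}
\State Set $w_{j_0}=0$.
\For{$j=j_0,\dots,J-1$}
\State Use the inner loop to compute an estimate $x_{j+1}$ of $u_{j+1}=\bar u_{\beta_j}(w_j)$.
\State Set $w_{j+1}=\Pi_\Ball(x_{j+1})$.
\EndFor
\State \textbf{return} $\hat x=S^{-1}\sum_{j=j_0}^{J-1}j\,x_{j+1}$.
\end{algorithmic}
\end{algorithm}

Let $\xi_j=x_j-u_j$, and let $\E_j$ denote expectation conditional on everything computed before $x_j$. We require of the inner loop that
\begin{equation}\label{eq:noise}
\E_j\norm{\xi_j}^2\le\eps^2,\qquad\norm{\E_j\xi_j}\le\eps/\sqrt J .
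\end{equation}
Thus only the bias has to be as small as the accuracy in Corollary \ref{cor:acc}.

\subsection{Analysis of the Inner Loop}

\begin{lemma}\label{lem:inner}
For a $q$-contractive encoding, \eqref{eq:noise} can be met deterministically with $1+\lceil\log(\Gamma\sqrt J/\eps)/\log(1/q)\rceil$ evaluations. For a nonexpansive encoding of order $s$, it can be met with finitely many coin tosses and an expected number of evaluations at most
\[
C\eps^{-s}\cdot\begin{cases}1&\text{if }s<2,\\\log^2J&\text{if }s=2,\\J^{s/2-1}&\text{if }s>2,\end{cases}
\]
where $C$ depends only on $s$ and $\Gamma$.
\end{lemma}
\begin{proof}
Let $u=\bar u_\beta(w)$ with $(w,\beta)\in\Ball\times(0,1]$. In the contractive case, $\norm{\opZ\opT^k(0)-u}\le\Gamma q^k$, which gives the first claim.

In the nonexpansive case, run Halpern's iteration $z_0=0$, $z_{k+1}=\frac{k+1}{k+2}\opT z_k$. By induction, $\norm{z_k-p}\le\norm p$. Lieder's theorem \cite{Lieder} states that $\norm{z_k-\opT z_k}\le2\norm p/(k+1)$ for every nonexpansive $\opT$ with fixed point $p$. Hence \eqref{eq:EB} gives $\norm{\opZ z_k-u}\le2\Gamma^2k^{-1/s}$. For each $\ell\ge0$ we can thus compute a point $v_\ell$ with $\norm{v_\ell-u}\le2^{-\ell}\eps$ at cost $\mathcal O(2^{\ell s}\eps^{-s})$. Set
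\[
\Lambda=\lceil\tfrac12\log_2J\rceil,\qquad W=\sum_{\ell=1}^\Lambda2^{\ell(s/2-1)},\qquad\pi_\ell=\min\{1,\,18W2^{-\ell(1+s/2)}\}.
\]
Draw independent Bernoulli variables $\chi_\ell$ with means $\pi_\ell$, and return
\[
x=v_0+\sum_{\ell=1}^\Lambda\frac{\chi_\ell}{\pi_\ell}(v_\ell-v_{\ell-1}),
\]
computing only the terms with $\chi_\ell=1$. Then $\E x=v_\Lambda$, so the bias is at most $\eps/\sqrt J$. Since $\norm{v_\ell-v_{\ell-1}}\le3\cdot2^{-\ell}\eps$,
\[
\E\norm{x-u}^2\le\frac{\eps^2}J+9\eps^2\sum_{\ell=1}^\Lambda4^{-\ell}\Big(\frac1{\pi_\ell}-1\Big)\le\frac{\eps^2}J+\frac{\eps^2}2\le\eps^2 .
\]
The expected cost is of order $\eps^{-s}(1+\sum_\ell\pi_\ell2^{\ell s})\le\eps^{-s}(1+18W^2)$. Evaluating the geometric sum $W$ gives the three cases.
\end{proof}

\subsection{Analysis of the Restarting Procedure}

The gaps are suprema, so the errors must be controlled at all test points simultaneously. We use an auxiliary sequence, in the spirit of \cite{NJLS}, and the Dubins--Savage inequality \cite{DS}. It states that if real random variables $Y_j$ have conditional means $m_j$ and conditional variances $V_j$ given the past, then for all $\lambda,\theta>0$,
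\begin{equation}\label{eq:DS}
\mathbb P\Big(\sum_jY_j\ge\sum_jm_j+\lambda\sum_jV_j+\theta\Big)\le\frac1{1+\lambda\theta}.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:noise} and let $r\in\{1,2\}$. With probability at least $9/10$,
\[
R_r:=\sup_{x\in\Ball}\sum_{j=j_0+1}^J\Big(j^r\inner{\xi_j,u_j-x}-j^{r-1}\norm{u_j-x}^2+\frac{j^r}2\norm{\xi_j}^2\Big)\le j_0^r+60J^{r+1}\eps^2 .
\]
\end{lemma}
\begin{proof}
Let $A_j=j_0^r+\sum_{i=j_0+1}^ji^{r-1}$, so that $A_j\ge j^r/2$. Completing the square defines $\Phi_j\in\mathbb R$ and $g_j\in\scrH$ through
\[
-j_0^r\norm x^2+\sum_{i=j_0+1}^j\big(i^r\inner{\xi_i,u_i-x}-i^{r-1}\norm{u_i-x}^2\big)=\Phi_j-A_j\norm{x-g_j}^2 .
\]
In particular, $\Phi_{j_0}=0$. The vector $D_j=(A_{j-1}/A_j)(u_j-g_{j-1})$ is determined before $x_j$ is drawn, and
\[
j^{r-1}\norm{u_j-x}^2+A_{j-1}\norm{x-g_{j-1}}^2=A_j\norm{x-u_j+D_j}^2+j^{r-1}\frac{A_j}{A_{j-1}}\norm{D_j}^2 .
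\]
Put $Y_j=j^r\inner{\xi_j,D_j}$. Maximizing over $x\in\scrH$ gives
\[
\Phi_j-\Phi_{j-1}\le Y_j-j^{r-1}\norm{D_j}^2+\frac{j^{2r}}{4A_j}\norm{\xi_j}^2 .
\]
Summing over $j$, we find
\begin{equation}\label{eq:R}
R_r\le j_0^r+\sum_j\big(Y_j-j^{r-1}\norm{D_j}^2\big)+\sum_jj^r\norm{\xi_j}^2 .
\end{equation}
Let $K=J^{r+1}\eps^2$. By \eqref{eq:noise} and Young's inequality, the conditional mean and variance of $Y_j$ satisfy
\[
m_j\le\tfrac12j^{r-1}\norm{D_j}^2+\frac K{2J},\qquad V_j\le Kj^{r-1}\norm{D_j}^2 .
\]
Apply \eqref{eq:DS} with $\lambda=1/(2K)$ and $\theta=38K$. It shows that the first sum in \eqref{eq:R} is at most $39K$ with probability at least $19/20$. By Markov's inequality, the second sum is at most $20K$ with probability at least $19/20$.
\end{proof}

\begin{proposition}\label{prop:outer}
Under Assumption \ref{ass:1} and \eqref{eq:noise}, Algorithm \ref{alg} returns a $200\eps$-solution with probability at least $7/10$.
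\end{proposition}
\begin{proof}
Let $(x,v)\in\gr(\opM)$. Since $w_j-u_{j+1}-\beta_j\opG u_{j+1}\in\opM u_{j+1}$, monotonicity of $\opM$ and $\mu$-strong monotonicity of $\opG$ give
\[
\inner{v+\beta_j\opG x,u_{j+1}-x}\le\tfrac12\norm{w_j-x}^2-\big(\tfrac12+\beta_j\mu\big)\norm{u_{j+1}-x}^2 .
\]
Here $\beta_j\mu=3/j-\eps\beta_j$ and $\norm{u_{j+1}-x}\le2$. For $r\in\{1,2\}$ and $j\ge2$ we have
\[
j^r\Big(\frac12+\frac3j\Big)\ge\frac{(j+1)^r}2+(j+1)^{r-1}.
\]
Moreover, since $x\in\Ball$,
\[
\tfrac12\norm{w_{j+1}-x}^2\le\tfrac12\norm{u_{j+1}-x}^2+\inner{\xi_{j+1},u_{j+1}-x}+\tfrac12\norm{\xi_{j+1}}^2 .
\]
Multiply the first inequality by $j^r$, insert these estimates and sum. The terms $j^r\norm{w_j-x}^2$ telescope, and we obtain
\begin{equation}\label{eq:energy}
\sum_{j=j_0}^{J-1}j^r\inner{v+\beta_j\opG x,u_{j+1}-x}\le4\eps\sum_{j=j_0}^{J-1}j^r\beta_j+\frac{j_0^r}2+R_r .
\end{equation}

Let $\hat u=S^{-1}\sum_jj\,u_{j+1}$. Then $\E\norm{\hat x-\hat u}\le\eps$. Hence, with probability at least $7/10$, we have $\norm{\hat x-\hat u}\le10\eps$ and the bound of Lemma \ref{lem:noise} holds for both values of $r$. We work on this event and use \eqref{eq:sizes}.

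For optimality, take $r=2$, $x\in\scrS_0$ and $v=0$ in \eqref{eq:energy}. Since $j^2\beta_j=3j/\hat\mu$,
\[
\GapOpt(\hat u)\le4\eps+\frac{\hat\mu}{3S}\big(\tfrac32j_0^2+60J^3\eps^2\big)\le4\eps+100\eps^2+160\eps .
\]
For feasibility, take $r=1$. Since $j\beta_j=3/\hat\mu$ and $|\inner{\opG x,u_{j+1}-x}|\le4$,
\[
\GapFeas(\hat u)\le\frac1S\Big((4+4\eps)\frac{3J}{\hat\mu}+\tfrac32j_0+60J^2\eps^2\Big)\le96\eps+30\eps+240\eps^2 .
\]
Both bounds are below $200\eps$.
\end{proof}

\subsection{Total Complexity Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
Consider the model of Section \ref{sec:model}, with $\scrH$ infinite-dimensional, $\Gamma\ge3$ and $\mu\in[0,1]$. Let $N=1/(\eps(\eps+\mu))$.
\begin{itemize}
\item[(a)] There are absolute constants $c,C>0$ such that, for $q\in(0,1)$ and all $\eps\le\eps_0(q,\Gamma)$,
\[
c\,\frac{N\log(1/\eps)}{\log(1/q)}\le\mathcal C_q^{\rm con}(\eps,\mu)\le C\,\frac{N\log(1/\eps)}{\log(1/q)} .
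\]
The upper bound is attained by a deterministic method.
\item[(b)] For $s\ge1$ there are $c,C>0$, depending only on $s$ and $\Gamma$, such that for all $\eps\le1/256$,
\[
c\,\eps^{-s}N^{\max\{1,s/2\}}\le\mathcal C_s^{\rm ne}(\eps,\mu)\le C\,\eps^{-s}N^{\max\{1,s/2\}}\cdot\begin{cases}1&\text{if }s\ne2,\\\log^2(1/\eps)&\text{if }s=2.\end{cases}
\]
The upper bound is attained by a randomized method.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{thm:lowcon} with $\eta=1/2$ and Theorem \ref{thm:lowne}. For the upper bounds, run Algorithm \ref{alg} with $\eps/200$ in place of $\eps$. This multiplies $N$ by at most $200^2$. By Proposition \ref{prop:outer}, the output is an $\eps$-solution with probability at least $7/10$. In case (a) the method is deterministic, so it always succeeds. There are at most $J=\mathcal O(N)$ restarts, and $\log J=\mathcal O(\log(1/\eps))$. Lemma \ref{lem:inner} now gives the stated costs. In case (a) the constant is absolute once $\eps\le\min\{q,1/\Gamma,1/256\}$.
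\end{proof}

\section{Relevant Splitting Methods}\label{sec:split}

\subsection{Two-Operator Splitting Schemes}

The forward-backward, backward-forward and Douglas--Rachford encodings of \cite[Section 4.1]{CMS} are contractions for suitable step sizes. They also depend on $w$ in a Lipschitz way, a property that the framework of \cite{CMS} does not require. Theorem \ref{thm:lowcon} does not cover encodings with a fixed Lipschitz constant in $w$, since its bound vanishes as $\eta\to1$. It shows that an analysis which removes the logarithm must use some such additional property, and that H\"older continuity is not enough.

\subsection{Three-Operator Splitting Scheme}

Let $\opM=\opF+\opA+\opB$ satisfy Assumption \ref{ass:1}, where $\opA,\opB$ are maximally monotone and $\opF$ is monotone and $L_\opF$-Lipschitz. For $\beta\le1$, the operator $\Psi=\opF+\beta\opG+\Id-w$ is $1$-strongly monotone and $(L_\opF+2)$-Lipschitz. With $0<\gamma\le(L_\opF+2)^{-2}$, the encoding of Davis and Yin \cite{DY} is
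\[
\opZ=\opJ_{\gamma\opB},\qquad\opT=\Id-\opZ+\opJ_{\gamma\opA}\circ(2\opZ-\Id-\gamma\Psi\circ\opZ).
\]
The following inequality is a form of their basic estimate. We include its short proof.

\begin{lemma}\label{lem:TOS}
For all $z,z'\in\scrH$,
\[
\norm{\opT z-\opT z'}^2+\gamma\norm{\opZ z-\opZ z'}^2\le\norm{z-z'}^2.
\]
If $\opA$ or $\opB$ is bounded on $\dom(\opM)$, then the encoding is nonexpansive of order $2$ for some $\Gamma$.
\end{lemma}
\begin{proof}
Put $D=z-z'$, $d=\opZ z-\opZ z'$, $r=D-(\opT z-\opT z')$ and $\psi=\Psi(\opZ z)-\Psi(\opZ z')$. Monotonicity of $\opB$ and of $\opA$ gives $\inner{D-d,d}\ge0$ and $\inner{d+r-D-\gamma\psi,d-r}\ge0$. Their sum reads $\inner{D,r}\ge\norm r^2+\gamma\inner{\psi,d-r}$. Hence
\[
\norm D^2-\norm{D-r}^2\ge\norm r^2-2\gamma\inner{\psi,r}+2\gamma\norm d^2\ge2\gamma\norm d^2-\gamma^2\norm\psi^2\ge\gamma\norm d^2,
\]
which is the first claim.

Let $u=\bar u_\beta(w)$, and write $0=v_\opA+v_\opB+\Psi(u)$ with $v_\opA\in\opA u$ and $v_\opB\in\opB u$. Then $p=u+\gamma v_\opB$ satisfies $\opZ p=u$ and $\opT p=p$. The vector $\Psi(u)$ is bounded uniformly over $(w,\beta)\in\Ball\times(0,1]$. By hypothesis, so is $v_\opB$, and hence so is $p$. Taking $z'=p$ above gives $\gamma\norm{\opZ z-u}^2\le2\norm{z-p}\,\norm{z-\opT z}$, which is \eqref{eq:EB} with $s=2$.
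\end{proof}

The boundedness hypothesis holds in the inpainting problem of \cite{CMS}, where $\opA$ is a multiple of the subdifferential of a norm. After rescaling, Algorithm \ref{alg} therefore solves such problems with $\tilde{\mathcal O}(\eps^{-4})$ expected evaluations, and with $\tilde{\mathcal O}(\eps^{-3})$ when $\opG$ is strongly monotone. By Theorem \ref{thm:lowne}, no better dimension-free exponents can be derived from the inequality of Lemma \ref{lem:TOS}, bounded fixed points and Lipschitz dependence on the anchor alone.

\section{Conclusion}\label{sec:conc}

We have determined the cost of accessing a hierarchical variational inequality through a black-box fixed-point encoding. For contractive encodings, the exponents of \cite{CMS} are optimal and the logarithm of the inner loop is necessary. For nonexpansive encodings with an error bound, the overhead is a power of $1/\eps$, and its exponent changes regime at the order of three-operator splitting.

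Two points are not settled here. At $s=2$ our bounds differ by a factor $\log^2(1/\eps)$. In addition, the matching method for nonexpansive encodings is randomized. Solving every auxiliary problem to accuracy $\eps/\sqrt J$ gives only the deterministic bound $\mathcal O(\eps^{-s}N^{1+s/2})$.

\begin{thebibliography}{99}\small
\bibitem{AKW} A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
\bibitem{ACJJS} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
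\bibitem{CMS} D. Cortild, M. Marschner, and M. Staudigl. Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772, 2025.
\bibitem{DY} D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued and Variational Analysis}, 25(4):829--858, 2017.
\bibitem{Dia} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{Conference on Learning Theory}, 2020.
\bibitem{DS} L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences}, 53(2):274--275, 1965.
\bibitem{DMSS} P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791, 2025.
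\bibitem{FPSL} F. Facchinei, J.-S. Pang, G. Scutari, and L. Lampariello. VI-constrained hemivariational inequalities: distributed algorithms and power control in ad-hoc networks. \emph{Mathematical Programming}, 145:59--96, 2014.
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.
\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{LNRSS} L. Lampariello, C. Neumann, J. M. Ricci, S. Sagratella, and O. Stein. An explicit Tikhonov algorithm for nested variational inequalities. \emph{Computational Optimization and Applications}, 77(2):335--350, 2020.
\bibitem{LTZJ} H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{Advances in Neural Information Processing Systems}, 2021.
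\bibitem{Lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optimization Letters}, 15:405--418, 2021.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{International Conference on Machine Learning}, 2022.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.
\bibitem{SY} S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. \emph{SIAM Journal on Optimization}, 35(1):369--399, 2025.
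\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
\bibitem{ZYGKH} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{Uncertainty in Artificial Intelligence}, 2021.
\end{thebibliography}
\end{document}
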